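# Lower Bounds and Bicriteria Algorithms for Non-Monotone Submodular Cover with Approximate Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Bicriteria algorithms for submodular cover are known for non-monotone objectives under partition constraints, and for monotone objectives under proportional fairness constraints. We ask how far these guarantees extend when the objective is non-monotone and the solution must be fair. The answer depends on two numbers: the largest fraction $\rho$ of every group that a fair selection can contain, and the factor $\nu\ge1$ by which the output may distort the required proportions.

For every fixed specification of the groups, subexponentially many value queries cannot reach more than a $\min\{\nu(1+\rho)/4,\,1/2\}$ fraction of the threshold, whatever the size of the output. A polynomial-query algorithm matches this bound up to $\epsilon$ whenever
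$$\frac{\nu(1+\rho)}4\le\frac12-\frac18\Big(\frac{1-\rho}{1+\rho}\Big)^2 .$$
Its output has at most twice the optimal size and a rounding error of one element per group. The same method shows that $\frac14(\sqrt l+\sqrt{1-h})^2$ is the optimal worst-case ratio, up to an arbitrarily small additive error, for maximizing the multilinear extension over convex sets containing a point of $[l,h]^n$.

## 1 Introduction

Let $f:2^U\to\mathbb R_{\ge0}$ be a submodular function on $n$ elements, given by a value oracle. Submodular cover asks for a small set $S$ with $f(S)\ge\tau$. In many applications $U$ is divided into groups $U_1,\dots,U_N$, and the solution has to represent them in prescribed proportions. Submodular Cover with Fairness Constraint (SCF) is the problem
$$\min\{|S| : f(S)\ge\tau,\quad p_c|S|\le|S\cap U_c|\le q_c|S|\ \ \forall c\in[N]\}.$$

Chen, Chen and Crawford [6] reach $(1-\epsilon)\tau$ for monotone SCF. For non-monotone objectives they reach $(1/e-\epsilon)\tau$ when the groups carry only upper budgets, and they ask how closely the known barrier $\tau/2$ can be approached. Their results leave out non-monotone objectives under fairness constraints. This case behaves differently, because taking useful elements from one group can force the solution to take harmful elements from another. Enlarging the solution does not remove the conflict. Relaxing the proportions reduces it, and we determine by how much.

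Let $\rho$ be the largest fraction of every group that a fair fractional selection can contain. Thus $\rho=1$ exactly when $U$ itself is fair, and $\rho=\min_c|U_c|/\max_c|U_c|$ under equal representation. We compare with an exactly fair optimum, while the output may distort the group counts by a factor $\nu$. Under equal representation, $\nu=5/4$ asks that every count be at least four fifths of every other, up to rounding. Put
$$\bar\gamma(\rho)=\frac12-\frac18\Big(\frac{1-\rho}{1+\rho}\Big)^2 .$$
Our contributions are as follows.

1. In Section 2.1 we prove that exceeding the feasibility factor $\min\{\nu(1+\rho)/4,\,1/2\}$ by a constant requires exponentially many queries. This holds for every fixed rational choice of group shares and proportion bounds, with no limit on the output size. In particular, the factor $1/e$ of [6] cannot be extended to SCF when $\nu(1+\rho)<4/e$.

2. In Sections 2.2 and 2.3 we attain the factor $\min\{\nu(1+\rho)/4,\,\bar\gamma(\rho)\}-\epsilon$ with at most $2|OPT|$ elements and polynomially many queries. So, until the factor reaches $\bar\gamma(\rho)$, distorting the proportions by $\nu$ multiplies the optimal feasibility factor by exactly $\nu$. This range always contains $\nu=1$. It extends to $\nu=35/27$ for $\rho=1/2$, and to $\nu=3/2$ as $\rho\to0$.

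3. Section 2.4 treats arbitrary convex constraints, which may include quotas and overlapping groups. Given a feasible point in $[l,h]^U$, the optimal worst-case ratio for the multilinear extension is $\frac14(\sqrt l+\sqrt{1-h})^2$, up to an arbitrarily small additive error. The formula contains the known ratio $(1-h)/4$ at $l=0$ and the unconstrained ratio $1/2$ at $l=h=1/2$.

When $\nu(1+\rho)/4>\bar\gamma(\rho)$, our bounds differ by at most $\frac12-\bar\gamma(\rho)$, and we do not close this gap. We do not claim that the size factor is optimal. Our query bound is also much larger than those of [6].

### 1.1 Related Work

For non-monotone cover without lower bounds, Crawford [9] obtained feasibility $1/2-\epsilon$ with size factor $O(\epsilon^{-2})$. Feldman and Kuhnle [13] improved the size factor to $O(1/\epsilon)$ and covered matroids and down-closed convex sets. The barrier $1/2$ comes from Feige, Mirrokni and Vondrák [12].

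SCF was introduced for monotone objectives in [7]. For non-monotone maximization, Tang and Yuan [17] give a constant factor under group equality. El Halabi et al. [11] trade objective value against violation of fixed lower quotas. These works do not give our trade-off or a guarantee for non-monotone cover.

Over a general convex set containing a point of $[0,h]^U$, Du [10] obtains the ratio $(1-h)/4$. Mualem and Feldman [15] show that this is optimal in terms of $h$ alone. Since the origin is fair, Du's result gives $1/4$ for the fair polytope. Aggarwal and Lu [3] obtain ratios depending on a feasible diagonal point for down-closed sets, where the optimal worst-case ratio was recently characterized in [8]. Fairness constraints are not down-closed.

Our lower bounds use the hidden-set and smoothing ideas of [12, 18], applied to the directed cut instances of [15, 18]. Our algorithm combines an affine comparison inequality with online gradient ascent, following Pedramfar and Aggarwal [16] and the works [2, 3, 8]. The three-point potential comes from double greedy [4]. Replacing the comparison point one coordinate at a time, in an order set by the current iterate, is also used by Aggarwal [1]. The new ingredient is a schedule that raises both weights of the potential while moving coordinates that are already fixed. It controls each output coordinate from above and from below.

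## 2 Algorithms and Theoretical Analyses

We state the results here and prove them in the appendices. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$ and $|x|=\sum_i x_i$. The multilinear extension $F(x)$ is the expected value of $f$ on a set containing each $i$ independently with probability $x_i$. We use these standard facts:

- $F$ is affine in each coordinate, and $\nabla F$ is coordinatewise nonincreasing.
- $F$ is concave along nonnegative directions and convex along the directions $e_i-e_j$.
- If $f\le M$, two queries give an unbiased estimate of $\partial_iF(x)$ that lies in $[-M,M]$.

We count value queries. All other steps are sampling, arithmetic, linear programs and Euclidean projections.

### 2.1 A Lower Bound for Non-Monotone Fair Cover

A vector $t\in\mathbb R_{\ge0}^N$ is *fair* if $p_c|t|\le t_c\le q_c|t|$ for all $c$. A point $x\in[0,1]^U$ is fair if $(x(U_c))_c$ is. Fair vectors form a convex cone. We delete any group on which all fair vectors vanish, so that
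$$\rho=\max\{\min_i u_i: u\in[0,1]^U\text{ is fair}\}$$
is positive. This number depends only on the *specification*, which consists of $p$, $q$ and the shares $|U_c|/n$. Throughout, $OPT$ is an optimal, exactly fair solution of SCF.

**Definition 2.1.** For $\nu\ge1$, a set $S$ is *$\nu$-fair* if some fair vector $t$ satisfies
$$t_c-1\le|S\cap U_c|\le\nu t_c+1\qquad\forall c\in[N].$$

Without the rounding allowance, no constant feasibility factor is possible at $\nu=1$ (Remark A.2).

**Theorem 2.2.** *Fix a rational specification, $\nu\ge1$ and $\epsilon>0$. There is $\kappa>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $e^{\kappa n}$ queries, there is a feasible SCF instance on which it returns a $\nu$-fair set with*
$$f(S)\ge\Big(\min\Big\{\frac{\nu(1+\rho)}4,\frac12\Big\}+\epsilon\Big)\tau$$
*with probability at most $e^{-\kappa n}$.*

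The objective is a smoothed directed cut. Its tails lie in groups that fair solutions select at a low rate, and its heads lie in groups that they select at a high rate. An algorithm that selects a fraction $X$ of the tails and $Y$ of the heads obtains about $X(1-Y)$. Fairness forces $X\le\nu\rho Y$, up to rounding, so the value is at most about $\nu\rho/4$. A hidden fair set has value $\rho/(1+\rho)$.

### 2.2 Comparison by Schedules

Fix a target ratio $\gamma>0$.

**Definition 2.3.** A *state* is a tuple $(a,b,P,Q)$ with $a,b\ge0$, $P,Q\in(0,1]$ and $PQ=\gamma+a+b$. A *schedule* is a finite sequence of states that ends with $P=Q=1$. Each step either raises $(a,P)$ and keeps $(b,Q)$, or raises $(b,Q)$ and keeps $(a,P)$. A state *admits* $v\in[0,1]$ if $ab\ge\gamma^2v(1-v)$. Its *window* for $v$ is
$$\Big[\frac{\gamma v+b}{Q},\ 1-\frac{\gamma(1-v)+a}{P}\Big].$$

With $y=(\gamma v+b)/(PQ)$, the window equals $[Py,\,1-Q(1-y)]$. It is therefore a nonempty subinterval of $[0,1]$.

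**Lemma 2.4.** *Let $v,x\in[0,1]^U$ and fix a schedule. Suppose each element $i$ is assigned to a state that admits $v_i$ and whose window for $v_i$ contains $x_i$. Then there is a vector $G$ such that*
$$\gamma F(o)\le F(x)+\gamma\langle G,\,o-v\rangle\qquad\forall o\in[0,1]^U.\tag{1}$$
*Each $G_i$ is a convex combination of two partial derivatives of $F$. The coefficients and evaluation points are computed without querying $f$.*

The next lemma constructs schedules whose windows are controlled by two given lines.

**Lemma 2.5.** *Let $A,B\ge0$, $\lambda\ge1/2$ and $0<\gamma\le1/2$. Put $\xi(w)=A+\lambda w$ and $\zeta(w)=B+w/2$, and assume $\xi(w)\zeta(w)\ge\gamma w$ on $[0,1/2]$. Assume also one of the following.*

*(i) $\xi(1/2)+\zeta(1/2)\le1$.*

*(ii) For some $w_*\in[0,1/2]$, the numbers $a=\zeta(w_*)-\gamma w_*$ and $b=\xi(w_*)-\gamma w_*$ satisfy $\gamma+a+b=1$ and $ab\ge\gamma^2/4$.*

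*Then, for every $v\in[0,1]^U$, one can compute a schedule with $O(n)$ states and assign each $i$ to a state admitting $v_i$, so that the windows $[\underline x_i,\overline x_i]$ satisfy*
$$\underline x_i\le\xi(v_i),\qquad\overline x_i\ge1-\zeta(1-v_i).\tag{2}$$
*If $B>0$, one can also ensure that $\underline x_i\le\gamma v_i/B$ whenever $v_i\le2AB/\lambda$.*

Both of our algorithms use the following procedure.

> **Algorithm 1: `window-ascent`**
>
> **Input:** a compact convex set $K\subseteq[0,1]^U$, a bound $M\ge\max_Sf(S)$, an integer $T$, and a rule that chooses a point $x(v)$ within the windows of each $v\in K$.
>
> 1. Choose any $v^1\in K$.
> 2. For $j=1,\dots,T$, estimate the vector $G$ of Lemma 2.4 for $(v^j,x(v^j))$ by $\hat G^j$. Let $v^{j+1}$ be the projection of $v^j+\hat G^j/(M\sqrt T)$ onto $K$.
> 3. Return $x(v^j)$ for a uniformly random $j\in[T]$.

**Lemma 2.6.** *Algorithm 1 makes at most $4nT$ queries, and its output satisfies $\mathbb E F(x)\ge\gamma\max_KF-\gamma nM/\sqrt T$.*

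### 2.3 A Matching Algorithm for Fair Cover

Let $\gamma=\min\{\nu(1+\rho)/4,\,\bar\gamma(\rho)\}$. Appendix C gives a rule $x(v)$ for fair $v$ that satisfies $|x(v)|\le4\gamma|v|$ and distorts the group totals by at most $\nu$. The outer loop guesses $|OPT|$ and repeats trials, as in the conversion procedure of [6].

> **Algorithm 2: `nonmono-fair-cover`**
>
> 1. Return $\emptyset$ if $f(\emptyset)\ge\tau$. Otherwise, return any singleton of value at least $\tau$, if there is one.
> 2. For $k=1,\dots,n$, repeat the following $\lceil(2n/\epsilon)\ln(1/\delta)\rceil$ times.
>    - Run Algorithm 1 on $K_k=\{v\in[0,1]^U: v\text{ is fair},\ |v|\le k\}$, with $M=n\tau$ and $T=\lceil n^4/\epsilon^2\rceil$.
>    - Round its output to a set $S$ by pipage rounding.
>    - Return $S$ if $f(S)\ge(\gamma-\epsilon)\tau$.

**Theorem 2.7.** *Let $\nu\ge1$ and $\epsilon,\delta\in(0,1/4)$. On every feasible SCF instance, Algorithm 2 makes $O(n^7\epsilon^{-3}\log(1/\delta))$ queries. With probability at least $1-\delta$, it returns a $\nu$-fair set with*
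$$f(S)\ge(\gamma-\epsilon)\tau,\qquad|S|\le\lceil4\gamma|OPT|\rceil\le2|OPT|.$$

By Theorem 2.2, this feasibility factor is optimal for every rational specification with $\nu(1+\rho)/4\le\bar\gamma(\rho)$.

### 2.4 General Convex Constraints

The same lemmas apply when the feasible region is not a cone. For $0\le l\le h\le1$, let $\Gamma=\frac14(\sqrt l+\sqrt{1-h})^2$.

**Theorem 2.8.** *Let $\epsilon>0$.*

*(a) Let $K\subseteq[0,1]^U$ be compact and convex, with a projection oracle and a given point $x^0\in K\cap[l,h]^U$. With $\mathrm{poly}(n,1/\epsilon)$ queries, one can find $x\in K$ such that*
$$\mathbb EF(x)\ge\Gamma\max_KF-\epsilon\max_Sf(S).$$

*(b) For fixed rational $l$ and $h$, no algorithm with $e^{o(n)}$ queries guarantees $\mathbb EF(x)\ge(\Gamma+\epsilon)\max_KF$ on all such sets. This holds even when $K$ is the cube intersected with one halfspace and $\max_Sf(S)=O_{l,h,\epsilon}(\max_KF)$.*

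## A Appendix for Section 2.1

Given probability vectors $\omega^+,\omega^-$ on $[N]$, define
$$X(S)=\sum_c\omega_c^+\frac{|S\cap U_c|}{|U_c|},\qquad Y(S)=\sum_c\omega_c^-\frac{|S\cap U_c|}{|U_c|}.$$
Extend both linearly to fractional points and to vectors of group totals. Let $m=\min_c|U_c|$.

**Lemma A.1.** *Fix $N$, $d\in(0,1)$ and $\epsilon'\in(0,1]$. Let $O$ be uniformly random among the sets with prescribed group counts, where $|O\cap U_c|=d|U_c|$ if $\omega_c^+>0$, and $|O\cap U_c|=(1-d)|U_c|$ if $\omega_c^->0$. There are submodular functions $f_O:2^U\to[0,2]$ with $f_O(O)\ge d$, and a constant $\kappa>0$, with the following property. For large $m$, any algorithm making at most $e^{\kappa m}$ queries outputs a set with*
$$f_O(S)\le X(S)(1-Y(S))+\epsilon'$$
*with probability at least $1-e^{-\kappa m}$.*

*Proof.* Let $X_1$ be the $\omega^+$-average of the fraction of $O\cap U_c$ that lies in $S$. Let $X_0$ be the same average for $U_c\setminus O$. Define $Y_1,Y_0$ in the same way using $\omega^-$. Then
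$$X=dX_1+(1-d)X_0,\qquad Y=(1-d)Y_1+dY_0.$$
With $s_1=X_1-X_0$ and $s_2=Y_1-Y_0$, we have the identity
$$\Phi:=dX_1(1-Y_0)+(1-d)X_0(1-Y_1)=X(1-Y)+d(1-d)s_1s_2.$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $\mu\in(0,1)$, put $r^2=s_1^2+s_2^2$ and $\chi=\psi(\mu\ln r^2)$, with $\chi=0$ at $r=0$. Define
$$f_O=X(1-Y)+d(1-d)s_1s_2\chi+C\mu\big(4-(X+Y)^2\big).$$
The first two terms sum to $(1-\chi)X(1-Y)+\chi\Phi\in[0,1]$. At $S=O$ we have $\chi=1$ and $\Phi=d$, so $f_O(O)\ge d$.

The first derivatives of $\chi$ are $O(\mu/r)$, and its second derivatives are $O(\mu/r^2)$. In the variables $X_0,X_1,Y_0,Y_1$, the Hessian of the first two terms is therefore
$$(1-\chi)\nabla^2[X(1-Y)]+\chi\nabla^2\Phi+O(\mu)$$
entrywise. Both displayed Hessians have nonpositive entries. Every Hessian entry of the third term is at most $-2C\mu\min\{d,1-d\}^2$. For a large enough $C=C(d)$, the whole Hessian is thus entrywise nonpositive. The four variables are nonnegative linear functions of $\mathbf 1_S$, so $f_O$ is submodular. Choose $\mu$ so that $4C\mu\le\epsilon'$.

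Whenever $r\le e^{-1/\mu}$, the function $f_O$ agrees with
$$f_*=X(1-Y)+C\mu\big(4-(X+Y)^2\big),$$
which does not depend on $O$. For a fixed $S$, Hoeffding's inequality for sampling without replacement [14] gives $\Pr[r>e^{-1/\mu}]\le e^{-\Omega(m)}$.

Fix the algorithm's coins and answer its queries by $f_*$. This determines at most $e^{\kappa m}+1$ sets, counting the output. For small $\kappa$, a union bound shows that $f_O=f_*$ on all of them with probability at least $1-e^{-\kappa m}$. In that event the run on $f_O$ is identical. ∎

**Proof of Theorem 2.2.** Describe a selection by its rates $x(U_c)/|U_c|$. The nonnegative rate vectors with fair totals form a convex cone $\mathcal C$. Choose a rational $u\in\mathcal C\cap[\rho,1]^N$. Some coordinate of $u$ equals $1$, since otherwise scaling $u$ would increase $\rho$. Take $n$ so that all counts below are integers, and note that $m=\Omega(n)$.

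*The bound $1/2$.* Give $O$ the rates $u/2$, so that $O$ is fair. Concentrate both $\omega^+$ and $\omega^-$ on one group with $u_c=1$, and set $d=\tau=1/2$. Then $X=Y$, and Lemma A.1 bounds the value of the output by $1/4+\epsilon'$.

*The bound $\nu(1+\rho)/4$.* We may assume $\rho<1$. The open box $(\rho,1)^N$ is disjoint from $\mathcal C$. Hence some $w\ne0$ has $\langle w,\cdot\rangle\le0$ on $\mathcal C$ and $\langle w,\cdot\rangle\ge0$ on $[\rho,1]^N$. Let $w^+,w^-\ge0$ be its positive and negative parts. Then
$$0\ge\langle w,u\rangle\ge\rho|w^+|-|w^-|\ge0.$$
So $|w^-|=\rho|w^+|>0$. Equality also forces $u_c=\rho$ where $w_c>0$, and $u_c=1$ where $w_c<0$. With $\omega^\pm=w^\pm/|w^\pm|$, every fair vector $t$ satisfies $X(t)\le\rho Y(t)$.

Give $O$ the rates $u/(1+\rho)$, and set $d=\tau=\rho/(1+\rho)$. Then $O$ is fair and Lemma A.1 applies. A $\nu$-fair set $S$ with witness $t$ satisfies
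$$X(S)\le\nu X(t)+\frac1m\le\nu\rho Y(t)+\frac1m\le\nu\rho Y(S)+\frac{\nu+1}m.$$
Thus, outside the exceptional event of the lemma, a $\nu$-fair output has
$$f_O(S)\le\frac{\nu\rho}4+\frac{\nu+1}m+\epsilon'.$$
Divide by $\tau$, and take $\epsilon'$ small and $m$ large. In both cases, averaging over $O$ gives a single hard instance. ∎

**Remark A.2.** Fix an integer $g\ge3$. For large $j$, let $k_2=(g-1)j$, $k_1=k_2+1$, $|U_1|=gk_1$ and $|U_2|=gj$. Set $p_c=q_c=k_c/(k_1+k_2)$. Since $k_1$ and $k_2$ are coprime and $2k_2>|U_2|$, every nonempty exactly fair set has counts $(k_1,k_2)$. Apply Lemma A.1 with $\omega^+=e_1$, $\omega^-=e_2$ and $d=\tau=1/g$. With high probability, an exactly fair output has value at most $\tau/g+\epsilon'$. This is the obstruction for matroid bases in [18].

## B Appendix for Section 2.2

**Proof of Lemma 2.4.** Walk through the schedule, and *fix* each element when its state is reached. Let $J$ be the set of fixed elements and $y\in[0,1]^J$ their current values. Write $y|z$ for the vector equal to $y$ on $J$ and to $z$ elsewhere. We track the potential
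$$\Psi=aF(y|\mathbf 0)+\gamma F(y|o)+bF(y|\mathbf 1)$$
and maintain the invariant
$$Py_j\le x_j\le1-Q(1-y_j)\qquad\forall j\in J.\tag{3}$$
Initially $\Psi\ge\gamma F(o)$. At the end $J=U$ and $P=Q=1$, so $y=x$ and $\Psi=F(x)$. The values $y$ will not depend on $o$.

*Fixing an element $i$.* Set $y_i=(\gamma v_i+b)/(PQ)$. Then (3) holds for $i$, because $x_i$ lies in its window. Let $D^0\ge D^o\ge D^1$ be the values of $\partial_iF$ at $y|\mathbf 0$, $y|o$ and $y|\mathbf 1$ just before this operation. Using $y_i-o_i=(1-o_i)y_i-o_i(1-y_i)$, the change in $\Psi$ is
$$\begin{aligned}
&ay_iD^0+\gamma(y_i-o_i)D^o-b(1-y_i)D^1\\
&\qquad\ge\big[ay_i-\gamma o_i(1-y_i)\big]D^0-\big[b(1-y_i)-\gamma(1-o_i)y_i\big]D^1.
\end{aligned}$$
At $o_i=v_i$, both brackets equal $\sigma=(ab-\gamma^2v_i(1-v_i))/(PQ)\ge0$. The lower bound therefore equals
$$\sigma(D^0-D^1)-\gamma(o_i-v_i)G_i,\qquad G_i:=(1-y_i)D^0+y_iD^1.$$
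So $\Psi$ changes by at least $-\gamma(o_i-v_i)G_i$.

*Raising $(a,P)$ to $(a',P')$.* Let $W=PQ$ and $W'=P'Q>W$, so that $a'-a=W'-W$. Replace each $y_j$ by $y_j'=\min\{y_j,\,x_j/P'\}$. This preserves (3), since any changed coordinate satisfies $y_j'\ge x_j$. By (3), we also have $(W/W')y\le y'\le y$. Hence
$$y'=\frac W{W'}\,y+\Big(1-\frac W{W'}\Big)\hat y\qquad\text{for some }0\le\hat y\le y.$$
Concavity along nonnegative directions and $F\ge0$ give $W'F(y'|\mathbf 0)\ge WF(y|\mathbf 0)$. Since the gradient is nonincreasing, every $z$ satisfies
$$F(y|z)-F(y'|z)\le F(y|\mathbf 0)-F(y'|\mathbf 0).$$
The change in $\Psi$ is thus at least
$$(W'-W)F(y'|\mathbf 0)-W\big(F(y|\mathbf 0)-F(y'|\mathbf 0)\big)\ge0.$$

*Raising $(b,Q)$ to $(b',Q')$.* Set $1-y_j'=\min\{1-y_j,\,(1-x_j)/Q'\}$. This is the previous case applied to $F(\mathbf 1-\cdot)$, the multilinear extension of the nonnegative submodular function $S\mapsto f(U\setminus S)$. Again (3) is preserved and $\Psi$ does not decrease.

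Summing all changes proves (1). ∎

**Proof of Lemma 2.5.** Call a state *tuned to* $w\in[0,1/2]$ if
$$P\ge2\gamma,\quad Q\ge\gamma/\lambda,\quad a=P\zeta(w)-\gamma w,\quad b=Q\xi(w)-\gamma w.$$
These four conditions already imply $a,b\ge0$. For a tuned state,
$$\begin{aligned}
ab-\gamma^2w(1-w)&=(a+\gamma w)(b+\gamma w)-\gamma w(\gamma+a+b)\\
&=PQ\big(\xi(w)\zeta(w)-\gamma w\big)\ge0.
\end{aligned}\tag{4}$$
So it admits $w$ and $1-w$. For every $v\in[w,1-w]$, its window satisfies (2), because
$$\frac{\gamma v+b}Q=\xi(w)+\frac{\gamma(v-w)}Q\le\xi(v),\qquad
\frac{\gamma(1-v)+a}P=\zeta(w)+\frac{\gamma(1-v-w)}P\le\zeta(1-v).$$

*The last tuned state.* In case (ii), take $P=Q=1$ and the given $a,b$. In case (i), put $w_*=1/2$ and $P=Q=R:=\xi(1/2)+\zeta(1/2)\le1$, with $a,b$ given by the tuning formulas. Then $\gamma+a+b=R^2$, and
$$R\ge2\sqrt{\xi(1/2)\zeta(1/2)}\ge\sqrt{2\gamma}\ge2\gamma\ge\gamma/\lambda.$$
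Append two steps that raise $P$ and then $Q$ to $1$. In both cases the state tuned to $w_*$ has $ab\ge\gamma^2/4$, so it admits every $v$.

*Going backwards.* Given a state tuned to $w$, and $0\le w'<w$, define
$$Q'=\frac{(P-\xi(w))Q+\gamma(w-w')}{P-\xi(w')},\qquad b'=Q'\xi(w')-\gamma w'.$$
We have $Q(P-\xi(w))=\gamma(1-w)+a>0$. So $Q'$ is a weighted average of $Q$ and $\gamma/\lambda$, with weights $P-\xi(w)$ and $\lambda(w-w')$. Hence $\gamma/\lambda\le Q'\le Q$ and $b'\ge0$. Substitution gives $PQ'=\gamma+a+b'$. Next define
$$P'=\frac{(Q'-\zeta(w))P+\gamma(w-w')}{Q'-\zeta(w')},\qquad a'=P'\zeta(w')-\gamma w'.$$
Here $P(Q'-\zeta(w))=\gamma(1-w)+b'>0$. The same argument gives $2\gamma\le P'\le P$, $a'\ge0$ and $P'Q'=\gamma+a'+b'$. Therefore
$$(a',b',P',Q')\to(a,b',P,Q')\to(a,b,P,Q)$$
is a valid pair of steps, starting from a state tuned to $w'$.

Apply this construction to the values $w_i=\min\{v_i,1-v_i,w_*\}$ in decreasing order, and finally to $0$. Assign $i$ to the state tuned to $w_i$. This proves (2).

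*Small coordinates.* Let $B>0$. The state tuned to $0$ has the form $(a_0,b_0,P_0,Q_0)$ with $a_0=P_0B>0$ and $b_0=Q_0A$. For $v_i\le2AB/\lambda$, put
$$b=\gamma^2v_i/a_0\le\gamma A/\lambda\le b_0.$$
Reassign $i$ to the state $(a_0,\,b,\,P_0,\,(\gamma+a_0+b)/P_0)$, which admits $v_i$. Place these states at the start of the schedule, in increasing order of $b$.

The upper end of the new window is $1-B-\gamma(1-v_i)/P_0\ge1-\zeta(1-v_i)$. The lower end is
$$\frac{P_0(\gamma v_i+b)}{\gamma+a_0+b}\le\frac{P_0\gamma v_i(1+\gamma/a_0)}{\gamma+a_0}=\frac{\gamma v_i}B.$$
The expression on the left is nondecreasing in $b$. It is therefore also at most $(\gamma v_i+b_0)/Q_0\le\xi(v_i)$. ∎

**Proof of Lemma 2.6.** Each $\hat G^j$ takes $4n$ queries, is conditionally unbiased, and has norm at most $M\sqrt n$. The diameter of $K$ is at most $\sqrt n$. Zinkevich's bound [19] for projected ascent with step size $\beta=1/(M\sqrt T)$ gives, for every $o\in K$,
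$$\sum_{j=1}^T\langle\hat G^j,\,o-v^j\rangle\le\frac n{2\beta}+\frac{\beta TnM^2}2=nM\sqrt T.$$
Take expectations and average (1) over $j$. ∎

## C Appendix for Section 2.3

Put $d=\rho/(1+\rho)$ and $\eta=\frac12-d$, so that $\bar\gamma(\rho)=(1-\eta^2)/2$. Since $(1-\eta^2)(1+2\eta)\ge1$ on $[0,1/2]$, we have $(1+\rho)/4=1/(2+4\eta)\le\bar\gamma(\rho)$. By decreasing $\nu$ if necessary, we may therefore assume that
$$\nu\ge1,\qquad\gamma=\frac{\nu(1+\rho)}4\le\frac{1-\eta^2}2.$$

**Lemma C.1.** *The hypotheses of Lemma 2.5 hold for*
$$\xi(w)=2\gamma\big(d^2+(1-d)w\big)=\frac\nu2(d\rho+w),\qquad\zeta(w)=\frac{1-d+w}2.$$
*The resulting windows also satisfy $\underline x_i\le4\gamma v_i$.*

*Proof.* Here $\lambda=\nu/2\ge1/2$ and $\xi(w)\zeta(w)-\gamma w=\gamma(1-d)(w-d)^2\ge0$. For $w=d+s$, the numbers $a=\zeta(w)-\gamma w$ and $b=\xi(w)-\gamma w$ satisfy
$$\gamma+a+b=\gamma+\tfrac12+s\big(\tfrac12-2\gamma d\big).$$
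This is at most $1$ at $s=0$, and it equals $\xi(1/2)+\zeta(1/2)$ at $s=\eta$. So if (i) fails, it equals $1$ at some $s\in[0,\eta)$. That value satisfies
$$s(1-2\gamma+4\gamma\eta)=1-2\gamma.$$
From $1-2\gamma\ge\eta^2>0$ and $4\gamma\le2$ we get $1/s\le1+2/\eta$, that is, $\eta-s\le(1+\eta)s$. By the identity in (4), with $PQ=1$,
$$ab-\frac{\gamma^2}4=\gamma\big[(1-d)s^2-\gamma(\eta-s)^2\big]\ge\gamma s^2\Big[\frac12+\eta-\gamma(1+\eta)^2\Big]\ge0.$$
The last step uses $(1-\eta^2)(1+\eta)^2\le1+2\eta$. Thus (ii) holds.

Finally, $2AB/\lambda=d^2$. For $v_i\le d^2$, Lemma 2.5 gives $\underline x_i\le2\gamma v_i/(1-d)\le4\gamma v_i$. For $v_i>d^2$, it gives $\underline x_i\le\xi(v_i)\le2\gamma(2-d)v_i\le4\gamma v_i$. ∎

**Lemma C.2.** *For every fair $v\in[0,1]^U$, one can compute a point $x$ within these windows and a fair vector $t$ such that*
$$t_c\le x(U_c)\le\nu t_c\quad\forall c,\qquad|x|\le4\gamma|v|.$$

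*Proof.* Fix a fair $u\in[\rho,1]^U$. Then $z=(v+du)/2$ and $v'=(1+\rho)v$ have fair group totals. By (2) and Lemma C.1,
$$\underline x_i\le\nu\min\{z_i,v_i'\},\qquad\overline x_i\ge(d+v_i)/2\ge z_i.\tag{5}$$

Write $z_c=z(U_c)$ and $v_c'=v'(U_c)$. We first find a fair $t$ with
$$\min\{z_c,v_c'\}\le t_c\le z_c\quad\forall c,\qquad|t|\le|v'|.$$
If $|z|\le|v'|$, take $t_c=z_c$. Otherwise put $s=|v'|<|z|$ and consider the intervals
$$I_c=\Big[\max\big\{\min\{z_c,v_c'\},\,p_cs\big\},\ \min\{z_c,\,q_cs\}\Big].$$
They are nonempty, because $p_cs\le v_c'\le q_cs$ and $p_cs\le p_c|z|\le z_c$. The lower end of $I_c$ is at most $v_c'$, so the lower ends sum to at most $s$. The upper end is at least $sz_c/|z|$, so the upper ends sum to at least $s$. Choose $t_c\in I_c$ with sum $s$. This vector is fair.

By (5), $\underline x(U_c)\le\nu t_c$ and $t_c\le\overline x(U_c)$. We can therefore choose $x$ within the windows so that $x(U_c)=\max\{t_c,\underline x(U_c)\}\in[t_c,\nu t_c]$. Then $|x|\le\nu|t|\le4\gamma|v|$. ∎

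**Proof of Theorem 2.7.** A set returned in Step 1 is $\nu$-fair with witness $t=0$, and it has at most $|OPT|$ elements. If Step 1 returns nothing, subadditivity gives $f\le n\tau$, so the bound $M$ is valid. In Step 2 we use the rule of Lemma C.2.

We round as in [5]. While two coordinates $i,j$ are fractional, move randomly along $\pm(e_i-e_j)$, preserving the mean, until one becomes integral. Use pairs within a group first and pairs across groups afterwards. Round the last fractional coordinate, if any, preserving its mean. Convexity along these directions gives $\mathbb Ef(S)\ge F(x)$. Each $|S\cap U_c|$ is the floor or ceiling of $x(U_c)$, and $|S|\le\lceil|x|\rceil$. Hence every set produced for the guess $k$ is $\nu$-fair and has at most $\lceil4\gamma k\rceil$ elements.

For $k=|OPT|$, the set $K_k$ contains $\mathbf 1_{OPT}$. Lemma 2.6 and $\gamma\le1/2$ then give $\mathbb Ef(S)\ge(\gamma-\epsilon/2)\tau$. Since $f\le n\tau$, each trial reaches $(\gamma-\epsilon)\tau$ with probability at least $\epsilon/(2n)$. The algorithm thus stops at some $k\le|OPT|$ with probability at least $1-\delta$.

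There are $O(n^2\epsilon^{-1}\log(1/\delta))$ trials, and each makes $O(n^5/\epsilon^2)$ queries. ∎

## D Appendix for Section 2.4

**Proof of Theorem 2.8(a).** We may assume $\Gamma>0$ and $f\not\equiv0$. Apply Lemma 2.5 with $A=l/2$, $B=(1-h)/2$, $\lambda=1/2$ and $\gamma=\Gamma$. We have $\Gamma\le A+B\le1/2$, so (i) holds. Moreover,
$$\xi(w)\zeta(w)-\Gamma w=\big(\sqrt{AB}-w/2\big)^2\ge0.$$
For $v\in K$, the point $x(v)=(v+x^0)/2$ lies in $K$. It also lies within the windows, since
$$\xi(v_i)=\frac{l+v_i}2\le x_i(v)\le\frac{h+v_i}2=1-\zeta(1-v_i).$$
Take $M=f(\emptyset)+\sum_if(\{i\})$, which lies between $\max_Sf(S)$ and $(n+1)\max_Sf(S)$. Lemma 2.6 with $T=\lceil n^2(n+1)^2/\epsilon^2\rceil$ gives the claim. ∎

**Proof of Theorem 2.8(b).** Assume $(l,h)\ne(0,1)$. The excluded case follows by taking $l$ small and positive. Since
$$\inf_{0<\theta<1}\Big(\frac l\theta+\frac{1-h}{1-\theta}\Big)=4\Gamma,$$
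we can choose a rational $\theta$ for which the expression is at most $4\Gamma+\epsilon$. Put $d=(1-\theta)l+\theta(1-h)\in(0,1)$.

Use Lemma A.1 with two groups of equal size, $\omega^+=e_1$ and $\omega^-=e_2$. Let
$$K=\{x\in[0,1]^U:(1-\theta)X(x)+\theta(1-Y(x))\le d\}.$$
This set contains the point equal to $l$ on $U_1$ and to $h$ on $U_2$. It also contains $\mathbf 1_O$, so $\max_KF\ge d$, while $f_O\le2$. By the AM–GM inequality, every $x\in K$ satisfies
$$X(x)(1-Y(x))\le\frac{d^2}{4\theta(1-\theta)}\le\Big(\Gamma+\frac\epsilon4\Big)d.$$

Given the algorithm's output $x$, sample $S$ with independent marginals $x$, and apply Lemma A.1 to $S$. The two groups are disjoint, so the conditional expectation of $X(S)(1-Y(S))$ is $X(x)(1-Y(x))$. Therefore
$$\mathbb EF(x)\le\Big(\Gamma+\frac\epsilon4\Big)d+\epsilon'+2e^{-\kappa m}.$$
For small $\epsilon'$ and large $n$, this is less than $(\Gamma+\epsilon)d$. Averaging over $O$ completes the proof. ∎
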